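# Marginal Longitudinal Smoothing Splines: The Exact Worst-Case Rate Exponent and Its Behavior Near a Singular Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study generalized least squares smoothing splines with penalty of order $q\ge2$ in the marginal longitudinal model. The number of observations per subject is fixed and each covariate is uniformly distributed, but the joint distribution of a subject's covariates is unrestricted. We characterize, through an eigenvalue problem, the exponent $\theta_*<1/2$ at which the total absolute weight of the equivalent kernel can grow with the inverse bandwidth. For functions with a bounded $q$th derivative, the largest pointwise mean squared error of the optimally tuned spline has worst-case rate exponent exactly $(2q-2\theta_*)/(2q+1-2\theta_*)$. We then let the true correlation matrix $\Sigma$, which is used in the fit, approach singularity. For cubic splines, $1/2-\theta_*$ lies between constant multiples of the square root and the eighth root of the smallest eigenvalue of $\Sigma$. Both orders occur: the square root when the pairwise correlations stay away from $\pm1$, and the eighth root for positive exchangeable or autoregressive correlation. Thus the worst-case rate always deteriorates toward $n^{-3/4}$, whereas working independence retains $n^{-4/5}$. A main ingredient is that the norm of Silverman's kernel as an operator on $L^r$ exceeds one by an amount of exact order $(2-r)^8$ as $r\uparrow2$.

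KEY WORDS: Clustered data; Equivalent kernels; Generalized least squares; Lower bounds; Nearly singular covariance; Smoothing splines; Working independence.

Short title: Worst-Case Rates for Longitudinal Splines

## 1 INTRODUCTION

This paper asks how non-local a longitudinal smoothing spline can be, and what its non-locality can cost. One exponent, determined by the working covariance, answers both questions. The exponent approaches its largest possible value whenever the variance reduction promised by generalized least squares becomes large.

We observe independent and identically distributed subjects $(\mathbf X_i,\mathbf Y_i)$, $i=1,\dots,n$, each with a fixed number $m\ge2$ of measurements, and assume

$$E(Y_{ij}\mid\mathbf X_i)=g(X_{ij}),\qquad \operatorname{cov}(\mathbf Y_i\mid\mathbf X_i)=\Sigma,\tag{1}$$

with $\Sigma$ positive definite. Each $X_{ij}$ is uniform on $[-1,1]$. By a *design* we mean any distribution of $\mathbf X_i$ with these marginals.

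Welsh, Lin and Carroll (2002), hereafter WLC, gave evidence that splines which use $\Sigma$ are non-local, and that they are more efficient than working independence. Their model restricts only the marginal densities of the covariates. They singled out nearly singular $\Sigma$ as the most non-local case, and it also produced their largest efficiency gains. Their asymptotic comparison left the bias unresolved.

Wang (2003) later constructed a kernel estimator that benefits from the correlation. Lin, Wang, Welsh and Carroll (2004) established its asymptotic equivalence to the spline, and Chen, Fan and Jin (2008) obtained linear minimax efficiency for a related local linear method. Zhu, Fung and He (2008) showed, under regularity conditions, that the leading bias of regression splines is free of the working correlation, unlike that of smoothing splines. In all this work the correlation changes constants and not rates. Uniform error bounds for smoothing splines with independent data were given by Eggermont and LaRiccia (2006). For clustered random forests, Young and Bühlmann (2026) control the bias by assuming diagonally dominant weights.

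We obtain two main results. First, in Sections 2 and 3, we identify the exact worst-case exponent for the size of the equivalent kernel and for the largest pointwise mean squared error (MSE). The lower bound uses one design with a joint density and one regression function, neither depending on $n$. It holds simultaneously for all smoothing parameters.

Second, in Section 4, we find how fast this exponent approaches $1/2$ as $\Sigma$ approaches singularity. The answer depends on how the singularity arises. Section 5 gives an explicit bound for the unstructured example of WLC, and Section 6 contains a discussion. Proofs are in the appendices.

Some of the ideas come from elliptic equations. Invertibility on $L^r$ for $r$ near 2, uniformly over rough coefficients, is the phenomenon found by Meyers (1963). Our multilevel designs are analogous to the staircase laminates used to show that such ranges are sharp (Astala, Faraco and Székelyhidi, 2008). The condition in Proposition 2 is a failure of $L^r$-dissipativity; compare Cialdea and Maz'ya (2005). Langer and Maz'ya (1999) proved that differential operators of order above two are never $L^r$-dissipative for $1<r<\infty$, $r\ne2$. Proposition 1 gives the exact order of that failure for the spline operator.

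## 2 Equivalent Kernels: Theory

### 2.1 Preliminaries

For a positive definite working covariance, put $W=(w_{jk})=2\Sigma_{work}^{-1}/\operatorname{tr}(\Sigma_{work}^{-1})$, so that $\operatorname{tr}W=2$. Fix an integer $q\ge2$. The spline $\hat g_h$ minimizes

$$n^{-1}\sum_{i=1}^n\{\mathbf Y_i-u(\mathbf X_i)\}^TW\{\mathbf Y_i-u(\mathbf X_i)\}+h^{2q}\int_{-1}^1\{u^{(q)}\}^2,$$

where $u$ acts coordinatewise. For $q=2$ this is the cubic smoothing spline of WLC, with $\lambda=nh^4\operatorname{tr}(\Sigma_{work}^{-1})/2$.

Write $N=nm$ and $\hat g_h(s)=N^{-1}\sum_{i,j}G_{Nij}(s)Y_{ij}$. We study

$$L_N(h)=\sup_sN^{-1}\sum_{i,j}|G_{Nij}(s)|,\qquad M_N(g,h)=\sup_sE[\{\hat g_h(s)-g(s)\}^2\mid\mathbf X_1,\dots,\mathbf X_n],$$

for $g$ in $\mathcal G=\{g\in C^q[-1,1]:\|g^{(q)}\|_\infty\le1\}$.

Let $K$ have Fourier transform $(1+\omega^{2q})^{-1}$; for $q=2$ it is the kernel of Silverman (1984). Put $K_h=K(\cdot/h)/h$, and use the same symbols for the convolution operators. Thus $K_h=(1+h^{2q}\mathcal D)^{-1}$, where $\mathcal D=(-1)^qd^{2q}/dx^{2q}$.

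We write $x^{\langle a\rangle}=\operatorname{sign}(x)|x|^a$ and $\langle u,v\rangle=\int uv$. The letters $c,C$ denote positive constants that may change from line to line.

### 2.2 The critical exponent

For $0<\alpha<1/2$ we always use the notation

$$r=1/(1-\alpha),\qquad p=1/\alpha,\qquad\delta=1-2\alpha .$$

A *weighted design* is a $\sigma$-finite measure $\mu$ on pairs $(x,y)\in\mathbb R^m\times\mathbb R^m$ such that

$$\int|y_j|\,1(x_j\in A)\,d\mu\le|A|\quad\text{for all }j\text{ and all Borel }A\subset\mathbb R.\tag{2}$$

It defines an operator $B_\mu$ on $L^r(\mathbb R)$ by

$$\langle B_\mu\psi,u\rangle=-\frac12\sum_{j\ne k}w_{jk}\int y_j^{\langle1-\alpha\rangle}\psi(x_j)\,y_k^{\langle\alpha\rangle}u(x_k)\,d\mu,\qquad u\in L^p.$$

Hölder's inequality gives

$$\|B_\mu\|_{r\to r}\le\kappa:=\tfrac12\sum_{j\ne k}|w_{jk}|.\tag{3}$$

An ordinary design $P$ corresponds to $\mu=2P$ with every $y_j=1$, and we then write $B$ for $B_\mu$. It describes how an error in the fitted curve at one measurement is passed to the subject's other measurements. The weights $y_j$ allow these measurements to fall in regions containing different numbers of copies of the same pattern.

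**Definition.** The number $\alpha\in(0,1/2)$ is *unstable* if $f=tB_\mu Kf$ for some weighted design $\mu$, some $0<t<1$ and some nonzero $f\in L^r(\mathbb R)$. The exponent $\theta_*=\theta_*(W,q)$ is the supremum of the unstable values, and is zero if there are none.

Weighted designs can be translated and dilated, so replacing $K$ by any $K_h$ gives the same definition. Appendix E shows that $\theta_*<1/2$.

## 3 Equivalent Kernels and MSE: Asymptotic Results

Put

$$\gamma(\theta)=\frac{2q-2\theta}{2q+1-2\theta},\qquad h_n(\theta)=n^{-1/(2q+1-2\theta)}.$$

**Theorem 1.** *Let $q\ge2$ and let $W$ be non-diagonal. In the statements about $L_N$, let $h\to0$ with $h\ge n^{-1/4}$.*

*(a) If $\theta_*<\theta\le1/2$, then for every design*

$$L_N(h)=O_p(h^{-\theta}),\qquad\sup_{g\in\mathcal G}M_N\{g,h_n(\theta)\}=O_p(n^{-\gamma(\theta)}).$$

*(b) If $0<\theta<\theta_*$, there are a design with a joint density, a function $g\in\mathcal G$ and $c>0$, all independent of $n$, such that with probability tending to one*

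$$L_N(h)\ge h^{-\theta},\qquad\inf_{h'>0}M_N(g,h')\ge c\,n^{-\gamma(\theta)}.$$

The proof is in Appendices A–C. Under working independence, (a) holds with $\theta=0$; see the end of Appendix A. Hence, whenever $\theta_*>0$ for $\Sigma_{work}=\Sigma$, using the true covariance can be worse than ignoring it by a power of $n$.

The design in (b) is built from levels of geometrically increasing size. Subjects link the levels, so that a small bias on a large level is passed to smaller levels and amplified at each step. At bandwidth $h$ there is room for about $\log(1/h)$ levels, which produces a power of $h$. Part (a) says that no other design produces a larger power.

## 4 Nearly Singular Covariance Matrices

Now let $\Sigma$ be a correlation matrix, take $\Sigma_{work}=\Sigma$, and put

$$\varepsilon=m/\operatorname{tr}(\Sigma^{-1})\in(0,1].$$

This lies between $\lambda_{\min}(\Sigma)$ and $m\lambda_{\min}(\Sigma)$. For regular designs it is also the asymptotic variance of the estimator of Wang (2003) relative to working independence at the same bandwidth. Small $\varepsilon$ therefore means a large potential gain in efficiency.

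**Theorem 2.** *Let $q\ge2$. The constants below depend only on $m$ and $q$, and in (b) also on $\rho_0$.*

*(a) For every positive definite correlation matrix,*

$$c\,\varepsilon^{1/2}\le\tfrac12-\theta_*\le C\varepsilon^{(2q-3)/(4q)}.$$

*(b) If $\max_{j\ne k}|\Sigma_{jk}|\le\rho_0<1$, then $\frac12-\theta_*\asymp\varepsilon^{1/2}$.*

*(c) If $\Sigma$ is exchangeable or first-order autoregressive with parameter $0<\rho<1$, then $\varepsilon\asymp1-\rho$ and*

$$\tfrac12-\theta_*\asymp(1-\rho)^{(2q-3)/(4q)}.$$

For cubic splines, $(2q-3)/(4q)=1/8$. Parts (b) and (c) cover the three correlation structures of WLC, and show that neither exponent in (a) can be improved.

The exponent in (c) comes from the smoother itself. Since $K$ takes negative values, its $L^1$ norm exceeds one, whereas its norm as an operator on $L^2$ equals one. The transition is very flat.

**Proposition 1.** *For $q\ge2$, as $r\uparrow2$,*

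$$\|K\|_{r\to r}-1\asymp(2-r)^{4q/(2q-3)}.$$

The excess arises at the zero crossings of a slowly oscillating function. At frequency $\omega$, smoothing removes a fraction of order $\omega^{2q}$ of the norm, while the crossings can add a fraction of order $(2-r)^2\omega^3$. Appendix D proves that no function does better than this balance.

The exponent in (b) comes instead from the matrix $W$, through the following criterion.

**Proposition 2.** *If a random vector $V\in\mathbb R^m$ satisfies $E|V_j|^r=1$ for all $j$ and $E(V^TWV^{\langle r-1\rangle})<0$, then $\alpha$ is unstable.*

Theorem 2 and Proposition 2 are proved in Appendix E.

## 5 MSE Comparisons: A Numerical Example

Figure 4 of WLC uses $m=3$, $\Sigma_{12}=\Sigma_{23}=0.8$ and $\Sigma_{13}=0.3$. Then $W$ is a positive multiple of

$$W_0=\begin{pmatrix}36&-56&34\\-56&91&-56\\34&-56&36\end{pmatrix}.$$

Give weights $61,61,7$ to the vectors $v=(2,1,-1)$, $(-1,1,2)$, $(4,5,4)$. The weighted sum of $|v_j|^3$ is $997$ for each $j$. The three values of $v^TW_0v^{\langle2\rangle}$ are $-13,-13,175$, with weighted sum $-361$.

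Proposition 2 therefore applies with $\alpha=1/3$ and $V$ proportional to $v^{\langle2\rangle}$. By continuity it also applies for slightly larger $\alpha$, after rescaling the coordinates. Thus $\theta_*>1/3$.

For this covariance there are consequently a design and a twice continuously differentiable $g$ for which the cubic spline has $M_N\ge cn^{-10/13}$ with probability tending to one, at every smoothing parameter. Working independence achieves $O_p(n^{-4/5})$ on the same data. If $\Sigma_{13}$ decreases to its singular value $0.28$, Theorem 2(b) gives $\gamma(\theta_*)-3/4\asymp(\Sigma_{13}-0.28)^{1/2}$.

## 6 Discussion

The advantage of splines that use the true covariance cannot be extended to all joint designs. Theorem 1 gives the exact exponent of the possible loss. Theorem 2 gives a quantitative form of WLC's observation about nearly singular matrices: a large variance reduction always comes with nearly maximal worst-case non-locality.

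The scope of the results should be kept in mind. They concern the largest pointwise MSE, and the point at which it occurs may move with $n$. The integrated MSE keeps its usual rate. The unfavorable designs have unbounded pairwise densities, and Appendix A shows that this is necessary. There is thus no conflict with the simulations of WLC, which use independent covariates.

We determine exponents, and not logarithmic factors at $\theta=\theta_*$. We have no closed form for $\theta_*$, and we have not treated P-splines or non-uniform marginals.

## Appendix A Reduction to the Population Equivalent Kernel

For $0<h\le1$, give $H^q[-1,1]$ the norm $\|u\|_h^2=\|u\|_2^2+h^{2q}\|u^{(q)}\|_2^2$. The standard Sobolev inequalities give

$$\|u^{(l)}\|_2\le Ch^{-l}\|u\|_h\ \ (l\le q),\qquad\|u^{(l)}\|_\infty\le Ch^{-l-1/2}\|u\|_h\ \ (l<q).\tag{A.1}$$

Put

$$a(u,v)=E\,u(\mathbf X_1)^TWv(\mathbf X_1)=\langle u,v\rangle-\langle Bu,v\rangle,\qquad T(u,v)=a(u,v)+h^{2q}\langle u^{(q)},v^{(q)}\rangle.$$

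Since $W$ is positive definite, $a(u,u)\asymp\|u\|_2^2$. Define $z_s$ by $T(z_s,v)=v(s)$ for all $v$, so that $\|z_s\|_h\le Ch^{-1/2}$. Put $L(h)=\sup_s\|z_s\|_1$. Since $a(z_s,1)=1$, we have $L(h)\ge c$.

The population bias $b(s)=-h^{2q}\langle z_s^{(q)},g^{(q)}\rangle$ solves

$$T(b,v)=-h^{2q}\langle g^{(q)},v^{(q)}\rangle\quad\text{for all }v,\tag{A.2}$$

so $\|b\|_h\le Ch^q$ for $g\in\mathcal G$.

Let $a_n,T_n,z_{n,s},b_n$ be the empirical versions. The normal equations give $G_{Nij}(s)=m\{Wz_{n,s}(\mathbf X_i)\}_j$, and $b_n$ is the conditional bias.

**Lemma A.** *With probability tending to one, the following hold for all $h\in[n^{-1/4},1]$.*

1. *$L_N(h)\asymp L(h)$, and $\|b_n-b\|_\infty\le h^q$ for all $g\in\mathcal G$.*
2. *The conditional variance of $\hat g_h(s)$ is at most $C/(nh)$ for all $s$.*
3. *For each $0<h'\le h$, the conditional variance of $\hat g_{h'}(s)$ is at least $c/(nh)$ for some $s$.*

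*Proof.* Let $\Delta_n(h)$ be the norm of the bilinear form $a_n-a$ with respect to $\|\cdot\|_h$. By (A.1), an orthonormal basis $(u_l)$ satisfies $\sum_lu_l(x)^2\le C/h$. Hence

$$E\Delta_n(h)^2\le\sum_{l,l'}\operatorname{var}\{a_n(u_l,u_{l'})\}\le C/(nh^2).$$

The norms are uniformly equivalent within each dyadic range of $h$. Summing over these ranges gives $\sup_hh^{-1/2}\Delta_n(h)=O_p(n^{-1/8})$.

Subtracting the equations for $z_{n,s}$ and $z_s$ now shows that $\sup_{s,h}\|z_{n,s}-z_s\|_h=o_p(1)$. This proves the assertion about the bias.

The pooled empirical distribution function of the covariates has uniform error $O_p(n^{-1/2})$, and $\|z_{n,s}'\|_1\le Ch^{-3/2}$. Integration by parts gives, uniformly in $s$ and $h$,

$$N^{-1}\sum_{i,j}|z_{n,s}(X_{ij})|=\tfrac12\|z_s\|_1+o_p(1).$$

Since $W$ is invertible, part 1 follows. The conditional variance is at most $Cn^{-1}a_n(z_{n,s},z_{n,s})$, which proves part 2.

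For part 3, conjugate the hat matrix at $h'$ by $I_n\otimes W^{1/2}$ to obtain a positive semidefinite matrix $S$. The sum of the variances at the $N$ design points is at least $c\operatorname{tr}(S^2)$.

Let $u\neq0$ lie in the span of $\cos(\pi kx)$, $0\le k\le1/(\pi h)$. Then $a_n(u,u)\ge c\|u\|_h^2$. With $T_n$ formed at $h'$, the Rayleigh quotient of $S$ at the vector $\{W^{1/2}u(\mathbf X_i)\}_i$ is

$$\frac{\max_v\{2a_n(u,v)-T_n(v,v)\}}{a_n(u,u)}\ge\frac{a_n(u,u)}{T_n(u,u)}\ge c.$$

Thus $S$ has at least $c/h$ eigenvalues bounded away from zero. ∎

We also need a representation of $z_s$. For $0\le t\le1$, define $z_{s,t}$ by replacing $B$ with $tB$ in $T$. These forms are uniformly coercive, so $\|z_{s,t}\|_h\le Ch^{-1/2}$.

The kernel $K$ and its piecewise derivatives decay exponentially. Take $v=K_h(\cdot-x)$ in the equation for $z_{s,t}$ and integrate by parts. The boundary terms are $\pm h^{2q}z_{s,t}^{(l)}v^{(2q-1-l)}$ at $\pm1$, for $l<q$. By (A.1), on $(-1,1)$,

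$$z_{s,t}=tK_hBz_{s,t}+A,\qquad|A^{(l)}(x)|\le Ch^{-l-1}\{e^{-c|x-s|/h}+e^{-c(1-|x|)/h}\}\quad(l\le q).\tag{A.3}$$

Differentiating $q$ times gives $h^q\|z_s^{(q)}\|_1\le CL(h)$. Therefore

$$\|b\|_\infty\le Ch^qL(h)\qquad(g\in\mathcal G).\tag{A.4}$$

By Lemma A, the conclusions of Theorem 1(a) hold whenever $L(h)\le Ch^{-\theta}$.

Under working independence $B=0$, and (A.3) gives $L(h)\le C$. The same bound holds for any $W$ if all pairwise densities are bounded. Indeed, $T(z_s-z_{s,0},v)=\langle Bz_{s,0},v\rangle$, and in that case $\|Bz_{s,0}\|_2\le C\|z_{s,0}\|_1\le C$.

## Appendix B The Upper Bound in Theorem 1

Every $B$ arising from an ordinary design is symmetric. The next lemma shows that, because $\alpha\ne1/2$, weights can produce a link that acts in only one direction.

**Lemma B.** *Let $W$ be non-diagonal. There is $c_\alpha>0$ such that, whenever $\|G\|_r\le c_\alpha\|\psi\|_r$, some weighted design satisfies $B_\mu\psi=G$.*

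*Proof.* Assume $w_{12}\ne0$ and $\|\psi\|_r=1$. Put $c_1=|w_{12}|(2^\delta-1)/2$.

Where $\psi(x_1)G(x_2)\ne0$, let $Y$ have the sign of $w_{12}G(x_2)/\psi(x_1)$. Let $|Y|$ be the integer power of 2 in $[Y_0,2Y_0)$, and define $\pi$, by

$$Y_0=\left|\frac{2G(x_2)}{c_1\psi(x_1)}\right|^r,\qquad\pi=\frac{|G(x_2)|}{c_1|Y|^{1-\alpha}|\psi(x_1)|}\le\frac12 .$$

Over the measure $|\psi(x_1)|^rdx_1dx_2$, put mass $\pi$ at $y_1=Y$ and mass $2^{-\alpha}\pi$ at $y_1=-2Y$. In both cases take $y_2=1$ and $x_j=y_j=0$ for $j>2$.

The weighted sum of $y_1^{\langle\alpha\rangle}$ is zero, so the term $(j,k)=(2,1)$ of $B_\mu$ vanishes identically. The weighted sum of $y_1^{\langle1-\alpha\rangle}$ is $\pi(1-2^\delta)Y^{\langle1-\alpha\rangle}$, so the term $(1,2)$ gives $B_\mu\psi=G$.

The measure on the left of (2) has density at most 1 for $j=2$. For $j=1$ its density is at most $3(2\|G\|_r/c_1)^r$. Thus $c_\alpha=c_1/6$ suffices. ∎

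It follows that if $\alpha$ is not unstable, then for all $\mu$, $f\in L^r$, $h>0$ and $0\le t<1$,

$$\|f-tB_\mu K_hf\|_r\ge c_\alpha(1-t)\|K_hf\|_r.\tag{B.1}$$

Otherwise the residual equals $t'B_{\mu'}K_hf$ for some $\mu'$ and $0<t'<1-t$. The weighted design $(t\mu+t'\mu')/(t+t')$ then makes $\alpha$ unstable.

*Proof of Theorem 1(a).* Choose $\alpha\in(\theta_*,\theta)$. Apply (B.1) to $f=tBz_{s,t}$, extended by zero. By (A.3), $f-tBK_hf=tBA$ and $\|A\|_r\le Ch^{-\alpha}$. Hence

$$\|z_{s,t}\|_1\le C\|z_{s,t}\|_r\le Ch^{-\alpha}/(1-t).\tag{B.2}$$

To reach $t=1$, fix a real $u$ with $\|u\|_\infty\le1$ and let $H(t)=\langle z_{s,t},u\rangle$. By uniform coercivity, $H$ is analytic and bounded by $Ch^{-1/2}$ in a fixed complex neighborhood of $[0,1]$.

We use two classical facts (DeVore and Lorentz, 1993). Bernstein's theorem says that such a function is approximated on $[0,1]$ by polynomials of degree $k$ with error at most $Ch^{-1/2}e^{-ck}$. Markov's inequality says that a polynomial $\Pi$ of degree $k$ satisfies $\|\Pi'\|_\infty\le2k^2\|\Pi\|_\infty$ on $[0,1]$.

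Choose $k\asymp\log(2/h)$ and $\Pi$ with $|H-\Pi|\le1$ on $[0,1]$. By Markov's inequality, $\|\Pi\|_\infty$ is at most twice the maximum of $|\Pi|$ on $[0,1-1/(4k^2)]$. Then (B.2) gives $|H(1)|\le Ck^2h^{-\alpha}$. Therefore $L(h)\le Ch^{-\alpha}\log^2(2/h)\le Ch^{-\theta}$. ∎

## Appendix C The Lower Bound in Theorem 1

Fix an unstable $\alpha_0>\theta$.

### C.1 Reduction to a finite matrix

Start from $f=tB_\mu Kf$ at $\alpha=\alpha_0$, and write $\psi=Kf$. Each of the following operations preserves (2), and can be made to change $B_\mu\psi$ arbitrarily little in $L^r$.

1. Keep only configurations with $y\ne0$ for which every nonzero $y_j$ has $|y_j|\in[1/S,S]$ and $|x_j|\le S$. The remaining measure is finite. By Hölder's inequality the error is at most $C\sum_j\{\int_{\rm removed}|y_j||\psi(x_j)|^rd\mu\}^{1/r}$, which tends to zero as $S\to\infty$.
2. Round each nonzero $|y_j|$ down to an integer power of $R$, where $R>1$ is an integer root of 2 close to 1.
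3. Redistribute the $x_j$ independently and uniformly over their cells in a fine grid. This composes $B_\mu$ on both sides with cell averaging.

Also approximate $f$ by a compactly supported step function on the grid. The residual $G=f-tB_\mu Kf$ is then an arbitrarily small, compactly supported step function.

Apply Lemma B to $G/(1-t)$ and to the cell average of $Kf$, truncated to finitely many cells. The resulting $\mu'$ again has finitely many types, each uniform on a product of cells, with nonzero weights that are signed powers of $R$. Its operator uses only those cell averages, so $(1-t)B_{\mu'}Kf=G$.

Replace $\mu$ by $t\mu+(1-t)\mu'$. Now $f=B_\mu Kf$ exactly. Dividing $y$ by a power of $R$ and multiplying $\mu$ by the same number changes neither (2) nor $B_\mu$, so we may assume $|y_j|\le1$.

We thus have finitely many types $i$, with masses $\pi_i$, integers $e_{ij}\in\{0,\dots,J\}$ and functions $\phi_{ij}$. If $y_j\neq0$, then $|y_j|=R^{-e_{ij}}$ and $\phi_{ij}$ is $\operatorname{sign}(y_j)$ times the uniform density on a cell. If $y_j=0$, then $\phi_{ij}=0$. Condition (2) reads

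$$\sum_i\pi_iR^{-e_{ij}}|\phi_{ij}|\le1.\tag{C.1}$$

For complex $\alpha$ define

$$B^{(\alpha)}\psi=-\frac12\sum_i\pi_i\sum_{j\ne k}w_{jk}R^{-(1-\alpha)e_{ij}-\alpha e_{ik}}\langle\phi_{ij},\psi\rangle\phi_{ik}.$$

Let $\mathcal V$ be the complex span of the $\phi_{ij}$, and let $d$ be its dimension. The determinant of $I-B^{(\alpha)}K_\tau$ on $\mathcal V$ is entire in $\alpha$ and jointly continuous in $(\alpha,\tau)$. It vanishes at $(\alpha_0,1)$.

It does not vanish at $(1/2,1)$. To see this, take a real nonzero $f\in\mathcal V$ and $\psi=Kf$. Positivity of $W$, Jensen's inequality and (C.1) give

$$\langle B^{(1/2)}\psi,\psi\rangle\le\tfrac12\sum_{i,j}\pi_iw_{jj}R^{-e_{ij}}\langle\phi_{ij},\psi\rangle^2\le\|\psi\|_2^2<\|\psi\|_2^2+\|\psi^{(q)}\|_2^2=\langle f,\psi\rangle.$$

Choose $\theta<a_1<\alpha_0<a_2<1/2$. By Rouché's theorem there is $\tau_1>1$ such that, for each $\tau\in[1,\tau_1]$,

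$$f=B^{(\alpha)}K_\tau f\quad\text{for some }f\in\mathcal V\text{ with }\|f\|_2=1\text{ and some }\alpha\text{ with }a_1\le\operatorname{Re}\alpha\le a_2.\tag{C.2}$$

The map $f\mapsto\mathcal DKf$ is injective, as its Fourier multiplier shows. Hence, after reducing $\tau_1$, there are real $\chi_1,\dots,\chi_d\in C_c^\infty$ with $\|\chi_l^{(q)}\|_\infty\le1$ such that

$$\max_l|\langle\chi_l^{(q)},(K_\tau f)^{(q)}\rangle|\ge c\|f\|_2\qquad(f\in\mathcal V,\ 1\le\tau\le\tau_1).\tag{C.3}$$

### C.2 The design and the regression function

We build one block for each integer $\nu\ge\nu_0$, where $\nu_0$ is large. Put $\eta=\eta_\nu=\tau_1^{-\lfloor\nu/d\rfloor}$. Let $D=D_\nu$ be the largest integer with $\eta R^D\le\nu^{-5}$.

Level $\ell=0,\dots,D+J$ consists of a set $\mathcal C_\ell$ of $N_\ell=\lceil R^\ell\rceil$ points. Place all the points of the block $\nu^2\eta$ apart in the middle third of $(1/(\nu+1),1/\nu)$. They fit because they occupy length $O(\nu^{-3})$.

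For $\phi\in\mathcal V$ define the odd function

$$\Phi_\ell[\phi](x)=\frac1{2\eta N_\ell}\sum_{x_0\in\mathcal C_\ell}\left\{\phi\Big(\frac{x-x_0}\eta\Big)-\phi\Big(\frac{-x-x_0}\eta\Big)\right\}.$$

It satisfies $\|\Phi_\ell[\phi]\|_1=\|\phi\|_1$ and $\|\Phi_\ell[\phi]\|_2=(2\eta N_\ell)^{-1/2}\|\phi\|_2$.

For each block, each type $i$ and each $0\le\ell\le D$, include a mixture component of probability $\eta R^\ell\pi_i$. In this component, first draw a fair sign $\sigma$. Given $\sigma$, draw the covariates independently, the $j$th with density $|\Phi|+\sigma\Phi$, where $\Phi=\Phi_{\ell+e_{ij}}[\phi_{ij}]$. If $\phi_{ij}=0$, draw it uniformly on $\{1/2<|x|\le1\}$ instead.

These components have total probability $O(\nu_0^{-4})$. By (C.1), their contribution to each marginal density is an even function bounded by $1/2$. Complete the marginals with one further component having independent coordinates. This gives a design with a joint density.

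For odd $z$ the last component contributes nothing to $Bz$. Averaging over $\sigma$ in the others gives

$$Bz=-\sum_\nu\sum_{i,\ell}\eta R^\ell\pi_i\sum_{j\ne k}w_{jk}\langle\Phi_{\ell+e_{ij}}[\phi_{ij}],z\rangle\,\Phi_{\ell+e_{ik}}[\phi_{ik}].\tag{C.4}$$

Let $J_0$ be a large integer, fixed before $\nu_0$. The constants below do not depend on $J_0$. With $l\in\{1,\dots,d\}$ congruent to $\nu$ modulo $d$, put

$$g_\nu(x)=\nu^{-1}\eta^q\sum_{x_0\in\mathcal C_{D-J_0}}\chi_l\{(x-x_0)/\eta\},\qquad g=\sum_\nu g_\nu.$$

The supports are disjoint and $\|g_\nu\|_{C^q}\to0$, so $g\in\mathcal G$.

### C.3 The population bias

For each small $h$, there are $d$ consecutive blocks with a common $\eta$ such that $\tau=h/\eta\in[1,\tau_1]$. Take $\alpha$ and $f$ from (C.2), and put $a=\operatorname{Re}\alpha$. Among these blocks, choose the block $\nu$ whose $\chi_l$ attains the maximum in (C.3).

We first bound $\|b\|_2$. The bias due to $g_{\nu'}$ has $L^2$ norm at most

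$$C\min\{\|g_{\nu'}\|_2,\ h^{2q}\|\mathcal Dg_{\nu'}\|_2\}\le Ch^q\min(\eta_{\nu'}/h,\ h/\eta_{\nu'})^q(\nu')^{-7/2}R^{-J_0/2}.$$

The first term in the minimum comes from comparing the penalized criterion with its value at zero. The second comes from (A.2) with $v=b$. The right side decays geometrically in $|\nu'-\nu|$, apart from the power of $\nu'$. Summing gives

$$\|b\|_2\le Ch^q\nu^{-7/2}R^{-J_0/2}.\tag{C.5}$$

Now use in (A.2), extended bilinearly, the odd test function

$$z=K_hF,\qquad F=\sum_{\ell=0}^{D+J}R^{\alpha\ell}\Phi_\ell[f],$$

formed in block $\nu$. Since $\log(1/h)\asymp\nu$, the factor $e^{-c\nu^2}$ absorbs every power of $1/h$. Hence all interactions through $K_h$ between distinct points of the construction contribute $O(e^{-c\nu^2})$. So do the boundary terms at $\pm1$, by (A.1). In particular,

$$\langle\Phi_\ell[\phi],z\rangle=R^{\alpha\ell}(2\eta N_\ell)^{-1}\langle\phi,K_\tau f\rangle+O(e^{-c\nu^2}).$$

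Insert this in (C.4), and use $R^\ell/N_\ell=1+O(R^{-\ell})$. On each level $J\le\ell\le D$, the leading term of $Bz$ is $R^{\alpha\ell}\Phi_\ell[B^{(\alpha)}K_\tau f]$. By (C.2), it cancels the corresponding term of $F=z+h^{2q}\mathcal Dz$. Therefore

$$T(b,z)=\sum_{\ell=0}^{D+J}R^{\alpha\ell}\langle b,\Phi_\ell[f_\ell]\rangle+O(e^{-c\nu^2}),$$

where $f_\ell\in\mathcal V$ has norm $O(R^{-\ell})$ for $\ell\le D$, and $O(1)$ for $\ell>D$.

The levels $\ell\le D$ contribute at most $C\|b\|_\infty$. By (C.5), the remaining levels contribute at most

$$C\|b\|_2R^{aD}(\eta R^D)^{-1/2}\le Ch^q\nu^{-1}R^{aD}R^{-J_0/2}.$$

On the other side of (A.2),

$$h^{2q}\langle g^{(q)},z^{(q)}\rangle=\tfrac12\tau^{2q}\eta^q\nu^{-1}R^{\alpha(D-J_0)}\langle\chi_l^{(q)},(K_\tau f)^{(q)}\rangle+O(e^{-c\nu^2}).$$

By (C.3), the main term has modulus at least $ch^q\nu^{-1}R^{aD}R^{-a_2J_0}$.

Since $a_2<1/2$, a sufficiently large $J_0$ makes this at least twice the contribution of the levels $\ell>D$. Fix such a $J_0$, and fix $\theta'\in(\theta,a_1)$. As $R^D\asymp\nu^{-5}/h$, there is $h_0>0$ such that

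$$\|b\|_\infty\ge2h^{q-\theta'}\qquad(0<h\le h_0).\tag{C.6}$$

### C.4 Completion of the proof

The bound on $L_N$ follows from (C.6), (A.4) and Lemma A. For the MSE, write $h_n=h_n(\theta)$, so that $h_n\ge n^{-1/4}$ and $(nh_n)^{-1}=h_n^{2q-2\theta}=n^{-\gamma(\theta)}$.

For $h\le h_n$, apply part 3 of Lemma A. For $h_n\le h\le h_0$, part 1 and (C.6) give $\|b_n\|_\infty^2\ge h_n^{2q-2\theta}$.

For $h\ge h_0$, fix $v\in C_c^\infty(-1,1)$ with $\langle g^{(q)},v^{(q)}\rangle\ne0$. The empirical form of (A.2) is

$$a_n(b_n,v)+h^{2q}\langle b_n,\mathcal Dv\rangle=-h^{2q}\langle g^{(q)},v^{(q)}\rangle.$$

It gives $\|b_n\|_\infty\ge ch^{2q}/(1+h^{2q})$, which is bounded away from zero. ∎

## Appendix D Proof of Proposition 1

Put $k_q=4q/(2q-3)\in(2,8]$. Recall that $r=2/(1+\delta)$ and $p=2/(1-\delta)$, and assume $\delta\le1/2$.

We use the sharp uniform convexity inequality (Ball, Carlen and Lieb, 1994), in its equivalent tangent form. For $1<r\le2$ and $\|\psi\|_r=1$,

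$$\|\psi+v\|_r^2\ge1+2\langle v,\psi^{\langle r-1\rangle}\rangle+(r-1)\|v\|_r^2.\tag{D.1}$$

For exponents of at least 2, the inequality is reversed.

### D.1 The upper bound

Take $\psi$ with $\|\psi\|_r=1$ and $\mathcal D\psi\in L^r$. Put $F=\psi^{\langle r/2\rangle}$. Then $\|F\|_2=1$, $\psi=F^{\langle1+\delta\rangle}$ and $\psi^*:=\psi^{\langle r-1\rangle}=F^{\langle1-\delta\rangle}$.

Write $a=F(x)$, $b=F(y)$ and $\varrho(a,b)=(a-b)^2/(a^2+b^2)^{1/2}$, with $\varrho(0,0)=0$. Define

$$\mathcal E=\langle(1-K)F,F\rangle\in[0,1],\qquad Q=\iint|K(x-y)|\,\varrho(a,b)^2\,dx\,dy.$$

*Step 1: $Q\le C\mathcal E^{3/(2q)}$.* Split $F=F_0+F_1$ into frequencies $|\omega|\le1$ and $|\omega|>1$. Plancherel's identity and Hölder's inequality give

$$\|F_1\|_2^2\le2\mathcal E,\qquad\|F_0^{(l)}\|_2^2\le(2\mathcal E)^{l/q}\quad(l=1,2).$$

The function $\varrho$ is Lipschitz, being homogeneous of degree one and smooth away from the origin. Also,

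$$\varrho(a,a+tv)^2\le C(1+t^4)\,v^4/(a^2+v^2).$$

Replace $F(x)$ by $F_0(x)$, and $F(x+t)$ by $F_0(x)+tF_0'(x)$. The Taylor remainder has $L^2(dx)$ norm at most $t^2\|F_0''\|_2/2$, and $|K|$ has all moments. Thus

$$Q\le C\left\{\|F_1\|_2^2+\|F_0''\|_2^2+\int\frac{(F_0')^4}{F_0^2+(F_0')^2}\right\}.$$

The function $H(a,v)=v^2\arctan(a/v)$, with $H(a,0)=0$, is continuously differentiable. It has $H_a=v^3/(a^2+v^2)$ and $|H_v|\le C|v|$. The derivative of $H(F_0,F_0')$ integrates to zero over the line. Hence the last integral is at most $C\|F_0'\|_2\|F_0''\|_2\le C\mathcal E^{3/(2q)}$, and the claim follows.

*Step 2: $\langle(1-K)\psi,\psi^*\rangle=(1-\delta^2)\mathcal E+O(\delta^2Q)$.* With $t=\log|a/b|$, symmetry of $K$ gives

$$\langle K\psi,\psi^*\rangle=\iint K(x-y)\,ab\cosh(\delta t).$$

We claim that

$$ab\cosh(\delta t)=ab+\tfrac12\delta^2(a-b)^2+O\{\delta^2\varrho(a,b)^2\}.$$

If $1/2\le a/b\le2$, the remainder is $ab\{\cosh\delta t-1-\delta^2(\cosh t-1)\}=O(\delta^2ab\,t^4)$, as required. Otherwise $\varrho^2\ge c(a^2+b^2)$, and we use $\cosh\delta t-1\le\delta^2\cosh t$ and $|ab|\cosh t=(a^2+b^2)/2$. The case $ab=0$ follows by continuity. Step 2 now follows from $\iint K(x-y)(a-b)^2=2\mathcal E$.

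*Step 3: $\|(1-K)\psi^*\|_p^2\le C(\mathcal E+\delta^2Q+\delta^8)$.* For fixed $x$, put

$$\sigma^2=\int|K(x-y)|(b-a)^2dy,\qquad M^2=a^2+\sigma^2.$$

If $M=1$, then

$$|b^{\langle1-\delta\rangle}-a^{\langle1-\delta\rangle}-(1-\delta)(b-a)|\le\left|\int_a^b(|t|^{-\delta}-1)\,dt\right|\le C\delta\{\sigma^2+(b-a)^2\}.$$

To verify the last inequality, note that the integrand is bounded by $\delta|\log|t||\max(1,|t|^{-1/2})$. If $\sigma\le1/2$ and $|b-a|\le1/4$, this is at most $C\delta(\sigma^2+|b-a|)$. In the other cases the general bound $C\delta\{1+(b-a)^2\}$ on the integral suffices.

Integrating against $K(x-y)$ and using homogeneity, we obtain for general $M$

$$|(1-K)\psi^*|\le M^{-\delta}Z,\qquad Z=|(1-K)F|+C\delta\sigma^2/M.$$

Since $Z\le CM$ and $\delta p=p-2$, we have $(M^{-\delta}Z)^p\le CZ^2$. The Cauchy–Schwarz inequality gives $\sigma^4/M^2\le C\int|K(x-y)|\varrho^2dy$. Also $\|(1-K)F\|_2^2\le\mathcal E$. Hence

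$$\|(1-K)\psi^*\|_p^2\le C(\mathcal E+\delta^2Q)^{1-\delta}.$$

Finally, $t^{1-\delta}\le\delta^{-8\delta}(t+\delta^8)$ for $t\ge0$, and $\delta^{-8\delta}$ is bounded.

*Step 4.* Apply (D.1) with $v=A\mathcal D\psi$, where $A$ is a large constant. Use the identity $\mathcal D=(1-K)+(1-K)\mathcal D$, and complete the square in $\|\mathcal D\psi\|_r$. This gives

$$\|\psi+A\mathcal D\psi\|_r^2\ge1+2A\langle(1-K)\psi,\psi^*\rangle-\frac{\|(1-K)\psi^*\|_p^2}{r-1}.$$

By Steps 1–3, for a sufficiently large fixed $A$ the right side is at least

$$1+\mathcal E-C\delta^2\mathcal E^{3/(2q)}-C\delta^8\ge1-C\delta^{k_q}.$$

The operator $(1+A\mathcal D)^{-1}$ is a dilate of $K$ and has the same norm. Therefore, for small $\delta$,

$$\|K\|_{r\to r}\le1+C\delta^{k_q}.\tag{D.2}$$

Since $\|K\|_{r\to r}\le\|K\|_1$, enlarging $C$ makes (D.2) valid for all $0<\delta<1$.

### D.2 The lower bound

Since $\mathcal D(x\log x)\ne0$ on $(1,2)$, we can choose a small $\chi\in C_c^\infty(1,2)$ with

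$$\int(\mathcal D\chi)(\chi-2x\log x)\,dx<0.$$

Let $\omega=c_2\delta^{2/(2q-3)}$. Let $\psi$ be the periodic function equal to $\omega^{-1}\sin\omega x+\delta\chi(x)$ on $[0,2\pi/\omega]$. Write $E_\psi$ for expectation under the density $|\psi|^r/Z_\psi$ on this period. As $\delta\to0$, we have $Z_\psi\asymp\omega^{-1-r}\asymp\omega^{-3}$.

We have

$$\mathcal D\psi/\psi=\omega^{2q}+\delta(\mathcal D\chi-\omega^{2q}\chi)/\psi,$$

and, uniformly on $[1,2]$,

$$\psi^{r-1}=\omega^{-1}\sin\omega x+\delta(\chi-2x\log x)+o(\delta).$$

The function $\mathcal D\chi-\omega^{2q}\chi$ is orthogonal to $\sin\omega x$. Thus

$$E_\psi(\mathcal D\psi/\psi)\le\omega^{2q}-c\delta^2\omega^3,\qquad E_\psi(\mathcal D\psi/\psi)^2\le2\omega^{4q}+C\delta^2\omega^3.$$

Fix $c_2$ small. For $0<\tau\le1$, the function $\zeta=\tau^{2q}\mathcal D\psi/\psi$ then satisfies

$$K_\tau\{(1+\zeta)\psi\}=\psi,\qquad E_\psi\zeta\le-c\tau^{2q}\delta^{k_q},\qquad E_\psi\zeta^2\le C\tau^{4q}\delta^{k_q},\qquad\|\zeta\|_\infty\le C\delta.\tag{D.3}$$

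For a small fixed $\tau$, it follows that $E_\psi(1+\zeta)^r\le1-c\delta^{k_q}$.

Restrict $(1+\zeta)\psi$ to many consecutive periods. Its image under $K_\tau$ differs from the restriction of $\psi$ by a function whose $L^r$ norm stays bounded as the number of periods grows. Hence $\|K\|_{r\to r}\ge1+c\delta^{k_q}$. ∎

## Appendix E Proofs of Proposition 2 and Theorem 2

### E.1 Proposition 2

Let $x_1,\dots,x_m$ be independent and uniform on $[-S,S]$, independently of $V$. Let $\mu$ be $2S$ times the law of $(x,V^{\langle r\rangle})$. Then (2) holds.

The indicator $f$ of $[-S,S]$ is an eigenfunction of $B_\mu K$. Its eigenvalue is the average of $Kf$ over $[-S,S]$ multiplied by

$$-\tfrac12\sum_{j\ne k}w_{jk}E(V_jV_k^{\langle r-1\rangle})=1-\tfrac12E(V^TWV^{\langle r-1\rangle})>1.$$

The average tends to one as $S\to\infty$, so the eigenvalue eventually exceeds one. ∎

### E.2 The left inequality in Theorem 2(a)

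Let $\alpha$ be unstable, with $\delta\le1/2$. Absorbing $t$ into $\mu$, we have $\psi+\mathcal D\psi=B_\mu\psi$ for some nonzero $\psi$. Add configurations with only one nonzero weight until (2) is an equality. This leaves $B_\mu$ unchanged.

Put $V_j=y_j^{\langle1-\alpha\rangle}\psi(x_j)$ and $U_j=y_j^{\langle\alpha\rangle}u(x_j)$. Since $\operatorname{tr}W=2$,

$$\langle\psi+(6m)^{-1}\mathcal D\psi,u\rangle=m^{-1}\int U^T(I-W/12)V\,d\mu\le\|I-W/12\|_{r\to r}\|\psi\|_r\|u\|_p.$$

Consequently,

$$\|K\|_{r\to r}\,\|I-W/12\|_{r\to r}\ge1.\tag{E.1}$$

By symmetry, the matrix has the same norm on $\ell^r$ as on $\ell^p$, and $p\le4$. If $\|v\|_p=1$, then $\|v^{\langle p-1\rangle}-v\|_2\le C\delta$. It follows that

$$v^TWv^{\langle p-1\rangle}\ge\tfrac12v^TWv-C\delta^2.$$

Also $\|Wv\|_p^2\le2v^TWv$. The reversed form of (D.1) gives

$$\|v-Wv/12\|_p^2\le1-v^TWv/24+C\delta^2\le1-\lambda_{\min}(W)/24+C\delta^2.$$

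With (D.2) and (E.1), this yields $\delta^2\ge c\lambda_{\min}(W)$. The same bound is trivial for $\delta>1/2$. In particular, $\theta_*<1/2$ for every positive definite $W$.

For a correlation matrix, $\lambda_{\min}(W)\ge2\varepsilon/m^2$, which proves the inequality.

### E.3 The right inequality in Theorem 2(a)

We may assume that $\varepsilon$ is small. It suffices to show that $\alpha$ is unstable whenever $\delta$ is small and $\delta^{k_q}\ge C\varepsilon$.

Since $\operatorname{tr}(W\Sigma)=2\varepsilon$, we have

$$-\tfrac12\sum_{j\ne k}w_{jk}\Sigma_{jk}=1-\varepsilon.$$

After relabeling, we may therefore assume $|w_{12}|\ge c$.

Take $\psi$ and $\zeta$ from (D.3), and work on one period. Let the $x_j$ be independent with density $|\psi|^r/Z_\psi$. Given a random vector $V$, let $\mu$ be $Z_\psi$ times the law of $(x,y)$, where $y_j=\{V_j/\psi(x_j)\}^{\langle r\rangle}$. The measure on the left of (2) then has density $E(|V_j|^r\mid x_j)$, and

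$$B_\mu\psi(x)=-\tfrac12\psi(x)\sum_{j\ne k}w_{jk}E(V_jV_k^{\langle r-1\rangle}\mid x_k=x).\tag{E.2}$$

First let $V$ be a centered Gaussian vector independent of $x$, with correlation matrix $\Sigma$ and $E|V_j|^r=1$. Gaussian regression gives $E(V_jV_k^{\langle r-1\rangle})=\Sigma_{jk}$. The resulting weighted design $\mu_0$ satisfies

$$B_{\mu_0}\psi=(1-\varepsilon)\psi.$$

Next put

$$\beta=-\tfrac12w_{12}E(|V_1||V_2|^{r-1}),\qquad\xi=2(\zeta-E_\psi\zeta)/\beta.$$

Here $|\beta|\ge c$, so $|\xi|\le1/2$ for small $\delta$. Define $\mu_1$ by replacing $V_1$ with $V_1\{1+\operatorname{sign}(V_1V_2)\xi(x_2)\}$.

In (E.2), the term $(j,k)=(1,2)$ gains $\beta\xi\psi$. Since $E_\psi\xi=0$, the other terms with $j=1$ are unchanged. The terms with $k=1$ change by a constant multiple of $\psi$, the constant being $O(E_\psi\xi^2)$. Hence

$$B_{\mu_1}\psi=\{1-\varepsilon+2\zeta-2E_\psi\zeta+O(E_\psi\zeta^2)\}\psi,$$

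where the $O$ term does not depend on $x$. Moreover, $\mu_1$ satisfies (2) up to a factor $1+CE_\psi\zeta^2$.

It follows that $\mu=\frac12\mu_1+t_0\mu_0$ satisfies $B_\mu\psi=(1+\zeta)\psi$ for a constant $t_0>0$ with

$$(1-\varepsilon)t_0=\tfrac12(1+\varepsilon)+E_\psi\zeta+O(E_\psi\zeta^2).$$

This $\mu$ satisfies (2) with the right side multiplied by

$$t=1+E_\psi\zeta+C(E_\psi\zeta^2+\varepsilon).$$

By (D.3), a small fixed $\tau$ gives $t\le1-c\delta^{k_q}+C\varepsilon<1$.

Repeat the weighted design $\mu/t$ on many consecutive periods, and let $f$ be the restriction of $(1+\zeta)\psi$ to those periods. With $h=\tau$, the left side of (B.1) stays bounded as the number of periods grows, while the right side diverges. Hence $\alpha$ is unstable.

### E.4 Theorem 2(b)

The lower bound follows from (a). For the upper bound, let $Z\sim N(0,\Sigma)$ and $V=Z^{\langle1+\delta\rangle}$. Then $E|V_j|^r=1$ and $V^{\langle r-1\rangle}=Z^{\langle1-\delta\rangle}$.

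Put $\Lambda(x)=x\log|x|$. Coordinatewise, $Z^{\langle1\pm\delta\rangle}=A\pm S$, where, in $L^2$ norm,

$$A=Z\cosh(\delta\log|Z|)=Z+O(\delta^2),\qquad S=Z\sinh(\delta\log|Z|)=\delta\Lambda(Z)+O(\delta^3).$$

Since $E(Z^TWZ)=2\varepsilon$,

$$E(V^TWV^{\langle r-1\rangle})=E(A^TWA)-E(S^TWS)\le4\varepsilon+C\delta^4-\delta^2E\{\Lambda(Z)^TW\Lambda(Z)\}.$$

Let $c_l$ be the coefficients of $\Lambda$ in the orthonormal Hermite basis. The last expectation equals $\sum_lc_l^2\operatorname{tr}(W\Sigma^{\circ l})$, where $\Sigma^{\circ l}$ is the entrywise power. Every term is nonnegative.

As $\Lambda$ is not a polynomial, there is an $l$ with $c_l\ne0$ and $m\rho_0^l\le1/2$. For this $l$, the matrix $\Sigma^{\circ l}-I/2$ is positive semidefinite, so the expectation is at least $c_l^2$.

By Proposition 2, $\alpha$ is unstable whenever $C\varepsilon^{1/2}\le\delta\le c$. This proves the upper bound for small $\varepsilon$, and it is trivial otherwise.

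### E.5 Theorem 2(c)

Inverting $\Sigma$ gives $\varepsilon\asymp1-\rho$ in both cases. It also gives

$$\kappa=\frac{(m-1)\rho}{1+(m-2)\rho}\ \ \text{(exchangeable)},\qquad\kappa=\frac{2(m-1)\rho}{m+(m-2)\rho^2}\ \ \text{(autoregressive)}.$$

In each case $1-\kappa\ge(1-\rho)/(m-1)$.

If $\alpha$ is unstable, (3) implies $\kappa\|K\|_{r\to r}>1$. By (D.2),

$$C\delta^{k_q}\ge\kappa^{-1}-1\ge(1-\rho)/(m-1).$$

Thus $\frac12-\theta_*\ge c(1-\rho)^{1/k_q}$. The matching upper bound is part (a). ∎
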